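# How Many Matches Certify Bounded Distortion?

Claude

*Autonomous unpublished manuscript*

We study whether the geometric consistency of a set of point matches can be verified on small subsets. Call a finite set of matches in the plane $K$-consistent if one orientation-preserving $K$-quasiconformal map, not tied to any mesh, aligns all of them. We prove that if every subset of at most $e^{C\sqrt K}$ matches is $K$-consistent, then the whole set is $K'$-consistent. Here $C$ is an absolute constant, $K'$ depends only on $K$, and the number and positions of the matches are arbitrary. We also show that this subset size is optimal up to the constant in the exponent. Thus, for large $k$, tests on $k$ matches certify bounded distortion up to a level of order $\log^2 k$, and no further.

Additional Key Words and Phrases: feature correspondence, bounded distortion, quasiconformal extension, finiteness principle

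## 1. INTRODUCTION

Many filters for point matches examine a few matches at a time. RANSAC fits a model to a small sample, and graph-based methods score pairs or triples. Lipman et al. [2014] proposed a global criterion instead: accept a set of matches if a single bijection of bounded conformal distortion aligns it. These bijections form an infinite-dimensional family, so no small sample determines one.

A small sample can still refute one. This suggests the following question. *If a set of matches admits no alignment of bounded distortion, must a small subset already reveal it, and how small?*

Distortion is measured pointwise, but the answer is not local in any obvious way. Maps that align two overlapping subsets may wind differently around the shared points, so they cannot be blended. The points may also cluster at arbitrarily many scales.

We show that the answer is nevertheless positive, and that the required subset size at distortion level $K$ is $e^{\Theta(\sqrt K)}$. The upper bound has three ingredients:

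a) an inequality showing that a $K$-quasiconformal map cannot reverse the order of two scales by more than $e^{\pi\sqrt K}$ on both sides at once;

b) a graph on triples of matches in which that factor is one step; and

c) a gluing theorem that turns local homeomorphisms between two spheres into a global one.

Two qualifications apply throughout. Lipman et al. use maps that are affine on the Delaunay triangles of the source points, whereas we allow all quasiconformal maps. Also, the final bound $K'$ may be much larger than $K$, and we do not estimate it.

## 2. PREVIOUS WORK

### 2.1 Tests on few matches.

For parametric models, consistency is decided by subsets whose size is governed by the number of parameters, which is the setting of RANSAC [Fischler and Bolles 1981]. Non-rigid methods have used pairs [Leordeanu and Hebert 2005] and triples [Duchenne et al. 2011]. Section 4 shows that no fixed subset size certifies every distortion level.

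### 2.2 Finiteness principles.

Reducing an extension problem to subsets of bounded size, at the price of a worse bound, is a central theme in the theory of smooth functions [Shvartsman 1987; Fefferman 2005]. Those problems are linear, and local solutions can be combined by partitions of unity. This is not possible for homeomorphisms.

### 2.3 Extension in the plane.

For increasing maps of a line, a three-point condition characterizes quasiconformal extendability [Beurling and Ahlfors 1956]. Bi-Lipschitz extension is known for lines and circles [Tukia 1980] and for separated nets [Dymond and Kaluža 2026]. Ioannidis and Vellis [2026] treat quasiconformal trees, and Alestalo and Trotsenko [2009] treat distortion near 1. These results restrict the set or the distortion. We know of no earlier bound on the subset size that is valid for arbitrary sets and arbitrary $K$.

### 2.4 Topological tools.

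We use the theorem of Davies [2025] that string graphs are uniformly quasi-isometric to planar graphs, proved independently by Chang et al. [2025]. We also adapt three known ideas:

- the degree argument of Brown and Kister [1984] for homeomorphisms with many fixed points;
- the parity approach to planarity behind the weak Hanani–Tutte theorem [Cairns and Nikolayevsky 2000];
- the redrawing argument of Schaefer and Štefankovič [2004].

## 3. APPROACH

Let $\mathcal F_K$ be the set of orientation-preserving $K$-quasiconformal homeomorphisms of $\mathbb C$. For a piecewise-affine homeomorphism, this means that each linear part has positive determinant and $\sigma_{\max}/\sigma_{\min}\le K$. Matches $(p_i,q_i)$, $i=1,\dots,N$, are *$K$-consistent* if some $\Phi\in\mathcal F_K$ satisfies $\Phi(p_i)=q_i$ for all $i$. We assume that the $p_i$ are distinct, and so are the $q_i$.

Let $k(K)$ be the least $k$ for which there is a $K'<\infty$ with the following property: every finite set of matches whose subsets of size at most $k$ are $K$-consistent is itself $K'$-consistent.

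THEOREM 1. *There are absolute constants $\kappa_1,\kappa_2>0$ such that for every $K\ge1$,*
$$e^{\kappa_1\sqrt K}\le k(K)\le e^{\kappa_2\sqrt K}.$$

The lower bound is proved in Section 4. This section sets up the upper bound, and the remaining proofs are in the Appendix.

We write $\Sigma,\Sigma'$ for the source and target Riemann spheres. We add the match $p_\infty=q_\infty=\infty$, put $E=\{1,\dots,N,\infty\}$, and call the $p_e,q_e$ *marked points*. We assume that $N\ge3$ and that all subsets of at most four matches are $K$-consistent. Constants in $O(\cdot)$ are absolute, and those in $O_K(\cdot)$ may depend on $K$.

### 3.1 A graph on triples

Let $\tau=(a,b,c)$ be a triple of distinct indices in $E$. On each sphere, let $m_\tau$ be the Möbius map sending these three marked points to $0,\infty,1$. The *height* of a point $\xi$ is $\ell_\tau(\xi)=\log|m_\tau(\xi)|$. Changing $c$ adds a constant, so heights along $(a,b)$ can be compared.

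A pair $(x,y)\in\Sigma\times\Sigma'$ is a *$t$-conflict* at $\tau$ if $\ell_\tau(x)$ and $\ell_\tau(y)$ have opposite signs and both exceed $t$ in absolute value. Put $L=\pi\sqrt K$. Then
$$\text{if }\Phi\in\mathcal F_K\text{ aligns }\tau,\text{ no pair }(x,\Phi x)\text{ is an }L\text{-conflict at }\tau. \tag{1}$$

This is a classical modulus estimate. Work in the coordinates $m_\tau$, and suppose that $|x|<e^{-L}$ and $|\Phi x|>e^L$. The circles $|z|=r$ with $|x|<r<1$ form a family of modulus greater than $L/2\pi$. Their images separate $\{0,\Phi x\}$ from $\{1,\infty\}$, so each crosses the annulus $1<|w|<e^L$ twice. The image family therefore has modulus at most $\pi/2L$. This gives $L^2<\pi^2K$, a contradiction. The other case follows by exchanging $a$ and $b$. In particular, no match $(p_e,q_e)$ is an $L$-conflict at any triple.

Regard each sphere as the boundary of hyperbolic space $\mathbb H^3$. On each side, the *center* of $\tau$ is the foot of the perpendicular from the marked point $c$ to the geodesic $ab$. Reordering a triple moves its center by less than 1. The distance between the centers of $(a,b,c)$ and $(a,b,c')$ is the difference of the heights of $c$ and $c'$.

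Set $M=2L+M_0$, where $M_0$ is a large absolute constant. Two triples are *adjacent* in the graph $\mathcal H$ if, on at least one side, either

- their centers are within distance $M$, or
- they have the form $(a,b,c)$, $(a,b,c')$, and no marked point has height strictly between those of $c$ and $c'$.

The graph $\mathcal H$ is connected.

Next we place points in $\mathcal H$. Given an unmarked point $\xi$ of either sphere, send $\xi$ to $\infty$ by a Möbius map, and scale the marked set to diameter 1. A pair $(a,b)$ is *long* for $\xi$ if its distance is then at least $1/3$. A *frame* of $\xi$ is a triple $(a,b,c)$ in which $(a,b)$ is long and $c\ne a,b$ has height nearest to that of $\xi$. All points sufficiently near a marked point have the same long pairs and frames, and we assign these to the marked point too.

Choose one frame for each point. Let $D$ be the resulting graph distance, defined between points of $\Sigma\sqcup\Sigma'$ and triples.

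LEMMA 2.

1. *For $n\ge1$, the centers of the triples within distance $n$ of a given triple are covered, on each side, by $e^{O(nL)}$ unit balls.*
2. *Any two frames of a point are within distance 3. Every point $\xi$ has a neighborhood on which $D(\xi,\cdot)\le6$.*
3. *If $D(\xi,\eta)\ge20$, there are triples $\tau_1=(a,b,c_1)$ and $\tau_2=(a,b,c_2)$ within distance 20 of $\xi$ such that $c_2$ is more than $M$ above $c_1$ on both sides, $\ell_{\tau_1}(\xi)<-M$, and $\ell_{\tau_2}(\eta)>M$.*

### 3.2 Local solutions

An orientation-preserving homeomorphism $g:\Sigma\to\Sigma'$ is *$n$-valid at $\xi$* if no pair $(x,gx)$ is an $(L+1)$-conflict at any triple within distance $n$ of $\xi$.

LEMMA 3.

1. *For every $\xi$ and $n\geq 1$ there is a set of $e^{O(nL)}$ matches such that every $\Phi\in\mathcal F_K$ aligning it is $n$-valid at $\xi$.*
2. *If $g$ is 20-valid at $x$ or at $gx$, then $D(x,gx)<20$.*
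3. *If $g_1,g_2$ are 50-valid at $x$, then $g_1x$ and $g_2x$ are joined by a path in $\Sigma'$ that stays within $D$-distance 50 of $x$. The same holds for inverses, with the spheres exchanged.*

### 3.3 Gluing and straightening

The next theorem is purely topological.

THEOREM 4. *There is an absolute constant $R$ with the following property. Let $d$ be the distance in a connected graph with vertex set $\Sigma\sqcup\Sigma'$. Suppose that:*

- *(G1) every point has a neighborhood of diameter at most 1;*
- *(G2) two points of one sphere at distance $t$ are joined in that sphere by a path of diameter at most $4t$;*
- *(G3) for every point $\xi$ there is an orientation-preserving homeomorphism $g:\Sigma\to\Sigma'$ such that $d(x,gx)\le1$ whenever $x$ or $gx$ is within $R$ of $\xi$.*

*Then some orientation-preserving homeomorphism $h:\Sigma\to\Sigma'$ satisfies $d(x,hx)\le R$ for all $x$.*

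Two further lemmas convert such an $h$ into a quasiconformal map. Call a set of matches *$\Gamma$-gap-free* if, for each $i$, consecutive values among the distances $|p_j-p_i|$, $j\ne i$, have ratio at most $\Gamma$, and the same holds for the $q_j$.

LEMMA 5. *Suppose the matches are $O_K(1)$-gap-free. Let $h:\Sigma\to\Sigma'$ be an orientation-preserving homeomorphism with $D(x,hx)=O(1)$ for all $x$. Suppose each $h(p_e)$ is joined to $q_e$ by a path of $D$-diameter $O(1)$. Then the matches are $O_K(1)$-consistent.*

LEMMA 6. *There is a $\Gamma=\Gamma(K)$ such that, if every $\Gamma$-gap-free subset is $K_1$-consistent, then the whole set is $K'$-consistent, with $K'$ depending only on $K$ and $K_1$.*

## 4. EXAMPLES AND EVALUATION

### 4.1 An outlier that small subsets miss

We prove the lower bound of Theorem 1. Match each $N$th root of unity to itself, and add the match $(0,2)$.

The whole set is not $K'$-consistent for any fixed $K'$ once $N=2^n$ is large. Otherwise, by compactness, some quasiconformal map of the plane would fix the unit circle pointwise and send $0$ to $2$. This is impossible.

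Now take at most $k$ of the matches, where $k\ge4$. They miss an open arc of length $2\pi/k$. Remove from the plane the complementary closed arc. Also remove the outward radial ray from whichever of $\pm i$ is farther from the midpoint of the gap. The remaining domain $\Omega$ is simply connected and contains none of the chosen roots of unity.

Join $0$ to $2$ in $\Omega$ by going radially through the middle of the gap and then along $|z|=2$. The integral of $1/\operatorname{dist}(z,\partial\Omega)$ along this path is $O(\log k)$. Hence the hyperbolic distance $t$ between $0$ and $2$ is $O(\log k)$.

Map $\Omega$ conformally onto the strip $|v|<\pi/2$, sending $0$ and $2$ to $(0,0)$ and $(t,0)$. In the strip apply
$$(u,v)\mapsto\Big(u+t\big(1-\tfrac{|u|}{2t}\big)_+(1-|v|)_+,\ v\Big).$$
This compactly supported homeomorphism sends $(0,0)$ to $(t,0)$. Its Jacobian lies in $[\frac12,\frac32]$ and its shear is at most $t$, so its distortion is at most $2t^2+7$. Transport it back to $\Omega$ and extend it by the identity. Every subset of at most $k$ matches is thus $O(\log^2k)$-consistent.

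It follows that $k(K)>k$ whenever $k\geq4$ and $K$ exceeds an absolute multiple of $\log^2k$. Also $k(K)\ge3$ for all $K$, since any two matches are aligned by a similarity. Together these give the lower bound.

### 4.2 Removing outliers

COROLLARY 7. *Fix $K$ and put $k=k(K)$. Suppose that deleting some $m$ of the $N$ matches leaves a $K$-consistent set. Given an oracle for the $K$-consistency of at most $k$ matches, $O(N^k)$ queries find at most $km$ matches whose deletion leaves a $K'$-consistent set, where $K'$ depends only on $K$.*

PROOF. While some subset of at most $k$ remaining matches is inconsistent, delete it. The deleted subsets are disjoint, and each contains one of the $m$ matches. Theorem 1 applies to what remains. □

## 5. CONCLUSION

Up to a change in the distortion bound, quasiconformal consistency is a property of subsets of $e^{\Theta(\sqrt K)}$ matches. The exponent has the same source in both directions: reversing the order of two scales across $t$ levels costs distortion of order $t^2$.

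The constants in our upper bound are far too large for direct use. The best dependence of $K'$ on $K$ remains open. So does the analogous question in three dimensions, where our planarity argument has no direct counterpart.

## APPENDIX

We first derive the upper bound of Theorem 1 from the statements of Section 3, and then prove those statements.

PROOF. (Theorem 1, upper bound) Let $R$ be as in Theorem 4. Suppose all subsets of at most $e^{\kappa_2\sqrt K}$ matches are $K$-consistent. For large $\kappa_2$, Lemma 3(1) gives, for every $\xi$, a map that is $(100R+200)$-valid at $\xi$ and aligns one further prescribed match. The hypothesis passes to subsets, so by Lemma 6 we may assume that the matches are $\Gamma(K)$-gap-free.

Call two points *linked* in either of the following cases:

- they are joined within one sphere by a path of $D$-diameter at most 100;
- they are $x$ and $gx$ for some $g$ that is 50-valid at both.

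Let $d$ be the resulting graph distance, so that $D\le100d$. By Lemma 3(2), $x$ and $gx$ are linked whenever $g$ is 70-valid at one of them. This gives (G3), and also $d(p_e,q_e)\le1$. Lemma 2(2) gives (G1).

For (G2) it suffices, by symmetry, to treat $\Sigma$. For $y\in\Sigma'$ choose $g_y$ that is 200-valid at $y$, and put $y^*=g_y^{-1}y$. For $x\in\Sigma$ put $x^*=x$. We show that if $\xi$ and $\eta$ are linked, then $\xi^*$ and $\eta^*$ are joined in $\Sigma$ by a path of $d$-diameter at most 4.

This is clear for links within $\Sigma$. For a link between $x$ and $y=gx$, apply Lemma 3(3) at $y$ to $g^{-1}$ and $g_y^{-1}$. For a link from $y_1$ to $y_2$ along a path $\gamma\subset\Sigma'$, the path $g_{y_1}^{-1}\gamma$ has $d$-diameter at most 3. By Lemma 3(3) at $y_2$, its endpoint is joined to $y_2^*$ by a path of $d$-diameter at most 1. Concatenation proves (G2).

Theorem 4 now gives $h$ with $D(x,hx)\le100R$. Since $d(hp_e,q_e)\le R+1$, (G2) supplies the paths required by Lemma 5. That lemma finishes the proof. □

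PROOF. (Theorem 4) There are five parts. We (i) color the space with three colors, (ii) assemble a surface from pieces of both spheres, (iii) show that it has genus zero, (iv) complete it to a sphere and obtain $h$, and (v) bound the displacement of $h$. We write $N_t$ for closed $t$-neighborhoods in the metric $d$.

*Part (i).* A string graph is the intersection graph of a family of path-connected planar sets. We use the following result [Davies 2025, Theorems 1.1 and 1.2], which builds on the planar case [Jørgensen and Lang 2022; Bonamy et al. 2024]:

*For every $s\geq1$, the vertices of a finite string graph can be split into three classes, each a union of pieces of diameter $O(s)$ at mutual distances greater than $s$. Distances are measured in the whole graph.*

Cover $\Sigma$ by finitely many open discs of diameter at most 1. For any two discs at distance at most 3, add a path of diameter at most 12 joining them. By (G3), every point of $\Sigma'$ is within 1 of $\Sigma$. So this string graph is quasi-isometric to $(\Sigma\sqcup\Sigma',d)$ with absolute constants.

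We can therefore split $\Sigma\sqcup\Sigma'$ into classes $\mathcal A\neq\emptyset$, $\mathcal B$, $\mathcal C$. Each is a union of pieces of diameter at most $w=O(1)$, at mutual distances greater than $3\cdot10^4$. We take $R$ much larger than $w+10^4$.

*Part (ii).* For each piece of $\mathcal A$, take the map given by (G3) at one of its points, and approximate it by a diffeomorphism. These maps combine into an orientation-preserving embedding $g$ of $\Sigma\cap N_{10^4}(\mathcal A)$. It satisfies $d(x,gx)\le2$, and its image contains $\Sigma'\cap N_{9000}(\mathcal A)$.

Using (G1), choose compact subsurfaces $A,P\subset\Sigma$ and $Q\subset\Sigma'$ with
$$\Sigma\cap N_2(\mathcal A)\subset A\subset N_3(\mathcal A),\qquad \Sigma\cap\mathcal B\subset P\subset N_1(\mathcal B),$$
$$\Sigma'\setminus N_{10^4}(\mathcal B)\subset Q,\qquad d(P,Q)>9000.$$
Put $A'=g(A)$. We take $\partial P$ transverse to $\partial A$, and $\partial Q$ transverse to $\partial A'$. Let
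$$Z=A\cup P,\qquad Z'=A'\cup Q,$$
and form $X$ by gluing $Z$ to $Z'$ along $A$ via $g$. Since $P$ and $Q$ are far apart, $X$ coincides near each point with $Z$ or with $Z'$. So $X$ is a compact oriented surface, possibly disconnected.

Call $x\in\Sigma$ and $y\in\Sigma'$ *partners* if $d(x,y)\le50$, and $y=gx$ in case either point lies in $N_{1000}(\mathcal A)$. For partners, $x\in A$ if and only if $y\in A'$.

A *shadow* of a path or finite graph in one sphere is a continuous map to the other sphere that sends each point to a partner. Shadows exist, as follows. Subdivide into edges of diameter at most 1. Use $g$ or $g^{-1}$ on the edges that meet $N_{2000}(\mathcal A)$. Send every other vertex to a point within distance 1, and fill in the remaining edges by (G2). The distances involved are at most 23, so there is room to make shadows piecewise smooth and generic.

*Part (iii).* We show that any two generic closed curves $z_1,z_2$ in $X$ cross an even number of times. This implies that every component of $X$ has genus zero. A dot denotes intersection number modulo 2.

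Write $z_j=\alpha_j+\beta_j+\gamma_j$, with the three parts in $A$, $\overline{P\setminus A}$ and $\overline{Q\setminus A'}$ respectively. Using tildes for shadows, we get closed curves
$$u_j=\alpha_j+\beta_j+\tilde\gamma_j\ \text{ in }\Sigma,\qquad u_j'=g\alpha_j+\tilde\beta_j+\gamma_j\ \text{ in }\Sigma'.$$
Parts of different kinds do not cross. Since $u_1'\cdot u_2'=0$ on the sphere,
$$z_1\cdot z_2=\beta_1\cdot\beta_2+\tilde\beta_1\cdot\tilde\beta_2. \tag{2}$$

Triangulate $\Sigma$ by triangles of diameter at most 1, with $u_1$ in the 1-skeleton and $u_2$ transverse to it. Let $\psi$ be a shadow of the 1-skeleton, and take $\tilde\beta_1=\psi\beta_1$. For an edge $e$ define
$$\omega(e)=e\cdot\beta_2+\psi e\cdot\tilde\beta_2.$$

We claim that $\omega(\partial t)=0$ for every triangle $t$. If $d(t,P)>200$, both terms vanish. Otherwise $\partial t$ misses $\tilde\gamma_2$, and $\psi(\partial t)$ misses $\gamma_2$. Both closed curves meet $u_2$, respectively $u_2'$, evenly. Hence
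$$\omega(\partial t)=\partial t\cdot\alpha_2+\psi(\partial t)\cdot g\alpha_2.$$
This is zero because $\psi=g$ near $A$, and $\psi$ maps nothing else into $A'$.

Thus $\omega$ is a cocycle on a sphere, so $\omega(u_1)=0$. It vanishes on $\alpha_1$, which lies in $A$, and on $\tilde\gamma_1$, which is far from $P$. Therefore $\omega(\beta_1)=0$, and (2) is zero.

*Part (iv).* Call the components of $\Sigma\setminus Z$ and of $\Sigma'\setminus Z'$ *regions*. We define a function $\rho$ on $X\setminus\operatorname{int}Z=\partial Z\cup(Q\setminus A')$, with source regions as values. On $\partial Z$ it is the adjacent region. At $y\in Q\setminus A'$ it is the region containing the partners of $y$.

This function is well defined and locally constant. If $y\in N_{999}(\mathcal A)$, then $y$ and all nearby points have unique partners, given by $g^{-1}$. This also gives agreement with the values on $\partial Z$. Otherwise, (G2) joins all partners of $y$ and of nearby points by paths within distance 460 of $y$, and these paths miss $A$ and $P$.

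Define $\rho'$ on $X\setminus\operatorname{int}Z'$ symmetrically. Each point of $\partial X$ now has a *label* $(\rho,\rho')$.

We claim that the components of $X$ form a single class under the equivalence relation generated by having boundary points with equal labels. Join any point of $Z$ to a fixed point of $A$ by a path in $\Sigma$, or any point of $Z'$ to the image of that point by a path in $\Sigma'$. With its shadow, this gives partners $x(t),y(t)$.

Let $I$ be the closed set of times at which $x(t)\in Z$ or $y(t)\in Z'$. If both hold, then $x(t)\in A$ and the two points coincide in $X$. So we have a continuous map $I\to X$. During each interval complementary to $I$, the points $x(t)$ and $y(t)$ stay in fixed regions. The two ends of the interval are points of $\partial X$ labelled by this pair of regions. Hence the class is constant along $I$, which proves the claim.

Join the components of $X$ in a tree pattern by oriented bands whose two ends have equal labels. Cap all boundary circles with discs. By Part (iii) the result is a sphere $\Sigma''$. The functions $\rho$ and $\rho'$ extend to locally constant functions on $\Sigma''\setminus\operatorname{int}Z$ and $\Sigma''\setminus\operatorname{int}Z'$.

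So $\rho$ maps the components of $\Sigma''\setminus Z$ onto the source regions, compatibly with the boundary circles of $Z$. By Alexander duality the two collections have the same size, so this map is a bijection. Corresponding components are planar surfaces with the same boundary circles. Hence the identity of $Z$ extends to an orientation-preserving homeomorphism $\phi:\Sigma\to\Sigma''$ that respects $\rho$.

Construct $\phi':\Sigma'\to\Sigma''$ in the same way, and put $h=\phi'^{-1}\phi$. Then $h=g$ on $A$. Moreover, $h$ sends each $x\in P\setminus A$ into the target region that contains its partners.

*Part (v).* A target region is connected and lies in $N_{10^4}(\mathcal B)$. It therefore lies near a single piece and has diameter $O(1)$. So $d(x,hx)=O(1)$ on $Z$.

A source region lies in a single piece of $\mathcal C$, so it too has diameter $O(1)$. Consequently every point of $\Sigma'$ is within $O(1)$ of $h(Z)$. Let $x$ lie in a source region $U$, and join $hx$ to $h(Z)$ by a path of diameter $O(1)$. The first point of $h(Z)$ on this path belongs to $h(\partial U)$, and so is within $O(1)$ of $x$. Thus $d(x,hx)=O(1)$ everywhere. This bound does not depend on $R$, so we can choose $R$ to exceed it. □

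For the next two proofs, recall that each point of $\mathbb H^3$ determines a chordal metric on the boundary sphere. Points at distance $t$ give $e^t$-bi-Lipschitz metrics. A triple is uniformly separated in the metric of any point within distance 1 of its center. A ball of radius $t\geq1$ is covered by $e^{O(t)}$ unit balls.

PROOF. (Lemma 2) (1) Consider a family of triples whose source centers lie in one unit ball, and use the chordal metric of the center of that ball. We make two observations.

*The target centers are covered by $e^{O(L)}$ unit balls.* Divide $\Sigma$ into $e^{O(L)}$ cells of diameter $\epsilon e^{-L}$, where $\epsilon$ is a small absolute constant. Suppose an index $a$ in a uniformly separated triple $(b,c,a)$ is replaced by an index $a_0$ from the same cell. In the coordinates $m_{(b,c,a)}$ we have $|p_{a_0}-1|<e^{-L}$. Applying (1) to $(a,c,b)$ gives $|q_{a_0}-1|\le e^L$. Exchanging $b$ and $c$ gives $|1/q_{a_0}-1|\le e^L$. So the target center moves by at most $L+O(1)$.

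After three such replacements, we see that triples occupying the same cells have target centers within $O(L)$ of each other. There are $e^{O(L)}$ choices of cells, which proves the observation.

*The triples adjacent to the family on the source side have source centers covered by $e^{O(L)}$ unit balls.* This is clear when the centers are within $M$. Otherwise we pass from $(a,b,c)$ to $(a,b,c')$ across an empty range of heights longer than $M_0$. The marked points at or beyond the height of $c'$ form a set $F$ with at least two points. Its distance from the other marked points is bounded below by an absolute constant, and its diameter is much smaller than that constant. There are $O(1)$ such sets $F$. The center of $(a,b,c')$ is within $O(1)$ of the point at distance $\log(1/\operatorname{diam}F)$ from the center of the ball, in the direction of $F$. This proves the observation.

Both observations hold with the sides exchanged. So each step in $\mathcal H$ multiplies the number of balls by $e^{O(L)}$.

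(2) Put $\xi=\infty$, let the marked set have diameter 1, and identify indices with marked points. We use upper half-space coordinates. For a long pair $(a,b)$, let
$$\mu=\max_e\min(|e-a|,|e-b|).$$
The height of $e$ differs from that of $\xi$ by $-\log\min(|e-a|,|e-b|)+O(1)$. So the center of a frame $(a,b,c)$ is within $O(1)$ of $(a,\mu)$ or $(b,\mu)$, according to which point is nearer to $c$.

If $\mu\ge1/100$ for all long pairs, these centers are all within $O(1)$ of each other, and the frames are adjacent. Otherwise the marked set splits into two small clusters, and each long pair has one point in each. Every frame then has its center within $O(1)$ of $(z,\operatorname{diam}F)$, where $F$ is a cluster with at least two points and $z\in F$. If both clusters have at least two points, these two locations are within $O(1)$ of the centers of $(a,b,c_1)$ and $(a,b,c_2)$. Here $c_1$ is highest in the cluster of $a$, and $c_2$ is lowest in that of $b$. These triples are adjacent, so any two frames are within distance 3.

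Finally, a pair at distance 1 remains long near $\xi$. Hence every point close enough to $\xi$ shares a frame with it. For marked $\xi$ this holds by definition.

(3) Some pair is long for both $\xi$ and $\eta$. Suppose not, and take a pair at distance 1 for $\xi$. Every index forms a $\xi$-long pair with one of its two members. So for $\eta$, every index is at distance less than $1/3$ from one of two indices that are less than $1/3$ apart. This contradicts diameter 1.

Let $(a,b,e_0)$ and $(a,b,e_5)$ be frames of $\xi$ and $\eta$ on a common long pair. Their distance is at least 14. Exchanging $a$ and $b$ if necessary, assume that $e_0$ is below $e_5$ in the source. List the indices from $e_0$ to $e_5$ by source height. Consecutive ones give adjacent triples. For $j=1,\dots,4$, let $e_j$ be the first whose triple is at distance $2j$ from $(a,b,e_0)$.

The triples of $e_j$ and $e_{j+1}$ are not adjacent, so their heights differ by more than $M$ on both sides. By (1) the two differences have the same sign. Since $e_0$ is nearest in height to $\xi$, the point $\xi$ is below $e_1$. Likewise $\eta$ is above $e_4$. Take $c_1=e_2$ and $c_2=e_3$. □

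PROOF. (Lemma 3) (1) By Lemma 2(1), the triples in question fall into $e^{O(nL)}$ classes, each with source centers in one unit ball and target centers in one unit ball. For each class, divide both spheres into $e^{O(L)}$ cells of diameter $\epsilon e^{-L}$ in the corresponding chordal metrics. Select one match from each pair of cells that contains a match.

Every triple $\tau$ of the class then has a selected copy $\tau^*$ in the same cells on both sides. The Möbius maps $m_{\tau^*}m_\tau^{-1}$ move each point a chordal distance $O(\epsilon e^{-L})$. For small $\epsilon$, an $(L+1)$-conflict at $\tau$ is therefore an $L$-conflict at $\tau^*$. This is excluded by (1).

(2) If $D(x,gx)\ge20$, apply Lemma 2(3) with $\xi$ the point at which $g$ is valid. Then $(x,gx)$ is an $M$-conflict at $\tau_1$, a contradiction.

(3) Assume $g_1x\ne g_2x$. Choose a coordinate on $\Sigma'$ with $g_1x=0$ and $g_2x=\infty$. The function $\chi=g_1/g_2$ is continuous into the sphere. Its only zero is $x$, with winding number 2. Its poles are $g_1^{-1}(\infty)$ and $g_2^{-1}(0)$.

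Suppose $D(x,z)\ge20$, and apply Lemma 2(3) to $x$ and $z$. For $i=1,2$, validity gives
$$\ell_{\tau_1}(g_ix)\le L+1<M-L-1\le\ell_{\tau_1}(g_iz).$$
So $g_1z$ and $g_2z$ lie in a round disc that avoids $0$ and $\infty$. Hence $\chi(z)\notin[-\infty,0]$.

The compact set $F=\chi^{-1}[-\infty,0]$ therefore lies in the interior of $\{z:D(x,z)\le30\}$. Let $U$ be the component of this interior that contains $x$. Choose a compact subsurface $W\subset U$ with $F\cap U$ in its interior. On $\partial W$ the function $\chi$ avoids the negative axis, so its total winding number is zero. Since $W$ contains the zero $x$, it must contain a pole.

Join $x$ to that pole within $U$, and apply $g_1$ or $g_2$ as appropriate. This gives a path between $0$ and $\infty$. By part (2) it stays within distance 50 of $x$. □

PROOF. (Lemma 5) We (i) triangulate both spheres, (ii) correct the marked points, (iii) simplify the overlay of the triangulations, and (iv) read off a quasiconformal map. In this proof "bounded" means $O_K(1)$.

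*Part (i).* Normalize $\{p_1,\dots,p_N\}$ to have diameter 1 and contain $0$. Let $\delta(z)$ be the chordal distance from $z$ to the second nearest marked point. This is a positive 1-Lipschitz function.

Fix a small absolute $\epsilon$. Extend the marked set to a maximal set in which any two points $u,v$ are at least $\epsilon\min(\delta(u),\delta(v))$ apart. Let $T$ be its spherical Delaunay triangulation. By maximality, the circumradius and sides of each triangle are comparable to $\epsilon\delta$. So the angles are bounded below and the degrees are bounded. It follows that $\Sigma$ is uniformly quasiconformal to the surface $|T|$ obtained by making every triangle equilateral. Construct $T'$ on $\Sigma'$ in the same way.

Let $z$ be unmarked, and let $p_a$ be the nearest finite marked point. The pair $(a,\infty)$ is long for $z$. It gives a frame $(a,\infty,c)$ with center $(p_a,|p_c-p_a|)$.

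Suppose $|z|\le2$. If $|z-p_a|$ is smaller than every $|p_j-p_a|$, $j\neq a$, then $p_c$ is a nearest neighbor of $p_a$. Otherwise gap-freeness makes $|p_c-p_a|$ comparable to $|z-p_a|$. In both cases the center is a bounded distance from $(z,\delta(z))$. For $|z|>2$, the center is a bounded distance from $(0,1)$, and this zone meets boundedly many triangles.

With Lemma 2, this shows that a $D$-ball of bounded radius meets boundedly many triangles. Conversely, each triangle is covered by boundedly many $D$-balls of bounded radius, since triples with centers in one unit ball are adjacent. Thus $h$ is *tame*: the image of each triangle of $T$ meets boundedly many triangles of $T'$, and the same holds for $h^{-1}$.

*Part (ii).* Each path from $h(p_e)$ to $q_e$ meets boundedly many triangles. The $q_e$ are distinct vertices, so each triangle meets boundedly many paths. After a perturbation, each path is a simple arc that avoids the endpoints of the others.

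Color the arcs with boundedly many colors so that arcs of one color are disjoint. One color at a time, slide $h(p_e)$ to $q_e$ by homeomorphisms supported in thin disjoint neighborhoods of the arcs. The resulting map, still called $h$, is tame and aligns all marked points.

*Part (iii).* Let $G$ be the image under $h$ of the 1-skeleton of $T$, and let $G'$ be the 1-skeleton of $T'$. After a perturbation they share the vertices $q_e$, and otherwise cross transversally in finitely many points. For each pair of edges that cross, turn one crossing into a common vertex. Each resulting edge crosses at most $n$ others, where $n$ is bounded.

Consider the drawings of $G\cup G'$ that have the same cyclic order of edges at every vertex and no new pairs of crossing edges. Choose one with the fewest crossings. Following Schaefer and Štefankovič [2004], we show that each edge $e$ has fewer than $2^n$ crossings.

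Otherwise, the pigeonhole principle gives a subarc of $e$ that has crossings, and that every edge crosses an even number of times. Surround it by a window, represented as a disc in which $e$ is the horizontal diameter and the crossing strands are vertical chords. Pair off the chords of each crossing edge consecutively along that edge. The outside arcs that connect paired chords are disjoint.

Invert these arcs in the boundary circle, and reflect them in the diameter. Each new arc runs inside the disc from the start of the first chord of its pair to the end of the second. Use it as a shortcut. This halves the number of crossings with the circle. Rerouting $e$ along the less crossed semicircle now reduces the total number of crossings. No new pair crosses and nothing changes near the vertices, which contradicts minimality.

*Part (iv).* In the minimal drawing, $G$ and $G'$ are connected embedded graphs with their original cyclic orders. They therefore triangulate the sphere as copies of $T$ and $T'$, with corresponding marked vertices identified.

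Each triangle $t$ of $G$ contains a bounded part of $G'$. Indeed, boundedly many edges meet $\partial t$, each boundedly often. The other edges and vertices inside $t$ form connected subgraphs attached to those edges. Such a subgraph is disjoint from $G$. It was also disjoint from $G$ before the redrawing, because we kept one crossing of every crossing pair. So it lay in a single triangle, and by tameness it has bounded size. The same holds with $G$ and $G'$ exchanged.

Subdividing the overlay gives a triangulation $T^*$ in which each triangle of $T$ or $T'$ is cut into boundedly many triangles. Only boundedly many patterns occur. For each pattern, fix a piecewise-affine homeomorphism onto an equilateral triangle that spaces the boundary vertices equally along each side. These maps fit together. The composition
$$\Sigma\to|T|\to|T^*|\to|T'|\to\Sigma'$$
has bounded distortion, preserves orientation, and aligns all marked points, including $\infty$. □

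PROOF. (Lemma 6) A $K$-quasiconformal map of the plane is quasisymmetric: a ratio $t$ of distances from a common point becomes at most $C_K\max(t^K,t^{1/K})$ [Astala et al. 2009, Chapter 3]. This applies to every three matches, in both directions.

For a nonempty $F\subset\{1,\dots,N\}$, let $r_F$ be the diameter of its source points. Let $\Delta_F$ be their distance from the other source points, and let $r_F',\Delta_F'$ be the target quantities. Call $F$ a *cluster* if $\Delta_F\ge\Lambda r_F$. Singletons and the full set are clusters, and any two clusters are nested or disjoint.

By quasisymmetry, we can choose $\Lambda=\Lambda(K)\geq100$ so that every cluster satisfies $\Delta_F'\ge100r_F'$. We can also ensure that $\log(\Delta_F/r_F)$ and $\log(\Delta'_F/r'_F)$ are comparable, with constants depending on $K$, whenever they are finite.

Represent each cluster by its smallest index, and write $p_F,q_F$ for the corresponding points. The *children* of $F$ are its maximal proper subclusters. Among their representatives, consecutive source distances $d_1<d_2$ from a point satisfy $d_2\le10\Lambda d_1$. Otherwise, the children with representatives within $d_1$ of that point would have a union of diameter at most $3d_1$, at distance at least $0.8d_2$ from the other children. This union would be a cluster strictly between those children and $F$.

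By quasisymmetry the target gaps are bounded too, and this determines $\Gamma(K)$. So for each non-singleton cluster $F$, some $h_F\in\mathcal F_{K_1}$ aligns the representatives of its children.

We now normalize $h_F$, with all constants depending only on $K$ and $K_1$. For the children $J$ of $F$, the discs $B(p_J,\Delta_J/3)$ are disjoint and lie in $B(p_F,\frac43r_F)$. The number $\Delta_J$ is comparable to the distance from $p_J$ to the nearest other representative, and $r_F$ is comparable to the diameter of the representatives. The same holds in the target.

By quasisymmetry, $h_F$ maps a disc about $p_J$ of radius comparable to $\Delta_J$ into $B(q_J,\Delta'_J/4)$, and its image contains a concentric disc of comparable radius. By the quasiconformal annulus theorem [Tukia and Väisälä 1981], we can change $h_F$ inside this disc, with bounded distortion, so that on a smaller disc of comparable radius it is a positive scaling followed by a translation.

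Compose with radial stretches supported in $B(p_J,\Delta_J/3)$ and $B(q_J,\Delta'_J/3)$. Then $h_F$ maps $B(p_J,\Delta_J/4)$ onto $B(q_J,\Delta'_J/4)$ by such a similarity. The same operation at infinity makes $h_F$ such a similarity from the exterior of $B(p_F,2r_F)$ onto the exterior of $B(q_F,2r'_F)$.

Define $\Phi$ to be $h_F$ on
$$\overline B(p_F,2r_F)\setminus\bigcup_J B(p_J,\Delta_J/4).$$
Use the similarities on the discs around singletons, and outside the disc of the full set. What remains are the annuli $2r_F<|z-p_F|<\Delta_F/4$ of the proper non-singleton clusters. Map each onto its target annulus radially, and linearly in the logarithm of the radius. The two moduli are comparable, so this has bounded distortion. The pieces agree on their boundary circles, and $\Phi$ aligns every match. □
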